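\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\begin{document}

\title{Repeated Speculation, Attainable Profits and Stop-Loss Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent repeatedly buys and sells one unit of an asset whose price is a diffusion tending to zero. The horizon is infinite, there is no discounting, and the agent may randomize. For a driftless geometric Brownian motion started at $p$ and no transaction costs, we determine all distributions of the total profit $X$: a law is a weak limit of profit laws if and only if $\E[(X+a)^+(b-X)^+]\ge(a-p)b$ for all $a,b>0$. We then ask when every strategy is stochastically dominated by one which never sells at a loss. Suppose a fixed fee is the only cost and the scale function $s$ is smooth with $(\log s)''<0$. Then the dominance holds for all fees, initial prices and numbers of round trips if and only if the Schwarzian derivative of $s$ is nonincreasing. For geometric Brownian motion this means a nonnegative drift. When proportional costs are added to that model, the dominance survives for one round trip or zero drift, but can fail for two round trips and positive drift. The results apply to a precommitted Prospect Theory agent with probability weighting.
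\end{abstract}

\section{Introduction}

Individual investors sell winning positions more readily than losing ones. Since Shefrin and Statman~\cite{SS} and Odean~\cite{Od}, this disposition effect has usually been traced to preferences, and in particular to Prospect Theory (Tversky and Kahneman~\cite{TK}). The predictions are sensitive to which parts of the theory are used. An agent with a piecewise power S-shaped utility sells an asset with nonnegative drift only at a gain (Henderson~\cite{He}), whereas probability weighting can lead him to place a stop-loss order (Henderson et al.~\cite{HHT}). Both conclusions concern one sale of an asset which is already owned. A speculator also chooses when to buy, and he can return to the market after a sale.

Tse and Zheng~\cite{TZ} make the purchase a decision of the agent. They solve the problem of one round trip under piecewise power utility with fixed and proportional transaction costs. Two of the problems they leave open are several round trips judged by their total profit, and probability weighting. The first has a two-dimensional state with no apparent closed form. The second is not amenable to dynamic programming.

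In this paper, we approach both problems by studying the set of profit distributions from which the agent chooses. Our first result describes this set exactly for a driftless geometric Brownian motion started at $p$, with no costs and no limit on the number of trades. The weak closure of the profit laws consists of the laws with
\[
\E[(X+a)^+(b-X)^+]\ge(a-p)b\qquad\text{for all }a,b>0.
\]
Allowing positions anywhere in $[0,1]$ adds nothing. On a suitable filtered space, each of these laws is attained exactly by an agent who holds the asset whenever his wealth is below its running maximum. As an application, we obtain the value of the repeated problem of \cite{TZ} in this market in closed form, as the number of trades tends to infinity.

The construction never sells at a loss, and our second set of results determines how far this feature extends to drift and costs. We consider diffusions tending to zero whose scale function $s$ is smooth with $(\log s)''<0$, and ask whether every strategy with at most $N$ round trips is stochastically dominated by one which never sells at a loss. When the only cost is a fixed fee, this is true for all $N$, fees and initial prices exactly when the Schwarzian derivative of $s$ is nonincreasing. For a geometric Brownian motion with nonnegative drift and arbitrary costs, it is true if $N=1$, if the drift is zero, or if there is no proportional cost. It can fail when all three conditions are violated.

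In the positive cases an extreme disposition effect is compatible with optimal behavior under every preference which respects first-order stochastic dominance, provided that an optimum exists. In particular, probability weighting does not make a stop-loss order necessary in the model of \cite{TZ}. An agent who times his purchase can limit his loss by buying cheaply, and this is at least as good as buying dearly and selling on the way down.

Our work is closest to the literature which optimizes over the law of a stopped price. Xu and Zhou~\cite{XZ} show that the laws available from one sale of a geometric Brownian motion are described by a single moment inequality. Carr and Sturm~\cite{CS} treat general diffusions, and Hu and Zhou~\cite{HZ} treat unfair random walks. These papers involve one stopping time, so that the Skorokhod embedding applies directly. Here the target is the law of an alternating sum of stopped prices.

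That the purchase decision matters for the disposition effect is stressed by Barberis and Xiong~\cite{BX} and Hens and Vlcek~\cite{HV} for Prospect Theory preferences. Dybvig~\cite{Dy} shows without specifying preferences that stop-loss strategies are inefficient in a complete market. His improvement relies on unrestricted and frictionless rebalancing. Ours holds at most one unit, faces the same cost schedule and obeys the same bound on the number of trades. In realization utility models such as Ingersoll and Jin~\cite{IJ}, each trade is evaluated separately, and our results do not apply.

Mathematically, the profit in a fair market is a martingale transform. Sharp inequalities for transforms are traditionally proved one at a time by the method of Burkholder~\cite{Bu}; see Choi~\cite{Ch} for multipliers in $[0,1]$. Stolyarov et al.~\cite{SVZ} and Vasyunin and Zatitskii~\cite{VZ} study general functionals of transforms of bounded martingales. We have not found an earlier description of all laws of transforms of a nonnegative martingale. Our test functions come from the separately convex function $x^+y^+$, familiar from Tartar~\cite{Ta}. The proof that they suffice adapts the shadow measure of Beiglb\"ock and Juillet~\cite{BJ}, in the form given by Beiglb\"ock et al.~\cite{BHN} and, for supermartingales, by Bayraktar et al.~\cite{BDN}.

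Section~\ref{s:prob} sets up the model and Section~\ref{s:meth} collects the tools. Section~\ref{s:main} contains the main results. Section~\ref{s:stop} constructs the examples in which a stop-loss order is valuable. Section~\ref{s:ext} treats probability weighting and general martingales, and Section~\ref{s:conc} lists what remains open. Three technical arguments are placed in the appendix.

\section{Problem description}\label{s:prob}

We work on a filtered probability space with a Brownian motion $B$. The initial $\sigma$-field carries a sequence of independent uniform variables, which the agent may use to randomize. The price of an indivisible asset takes values in $(0,\infty)$ and solves
\[
dP_t=\mu(P_t)\,dt+\sigma(P_t)\,dB_t,\qquad P_0=p,
\]
where $\mu$ and $\sigma>0$ are locally Lipschitz and $r:=2\mu/\sigma^2$ is $C^2$. Write $\D f:=f''+rf'$. The scale function $s$ solves $\D s=0$ with $s'>0$. Throughout we assume
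\begin{equation}\label{e:stand}
s(0+)=0,\qquad s(\infty)=\infty,\qquad (\log s)''<0.
\end{equation}
Then $s(P)$ is a nonnegative local martingale and $P_t\to0$. We put $P_\infty:=0$ and $s(0):=0$. The last condition in \eqref{e:stand} is automatic if $\mu\ge0$. The leading example is a geometric Brownian motion $dP_t=P_t(\mu\,dt+\sigma\,dB_t)$ with $\beta:=1-2\mu/\sigma^2>0$, for which $s(y)=y^\beta$ and $r(y)=(1-\beta)/y$.

Costs are as in \cite{TZ}. A purchase at price $y$ costs $\lambda y+\Psi$ and a sale brings $\gamma y$, where $0<\gamma\le1\le\lambda$ and $\Psi\ge0$. An \emph{$N$-strategy} is a sequence of stopping times $0\le\tau_1\le\nu_1\le\dots\le\tau_N\le\nu_N\le\infty$, with purchases at $\tau_i$ and sales at $\nu_i$. Let $Y_{2i-1}:=P_{\tau_i}$ and $Y_{2i}:=P_{\nu_i}$, so that a zero records an order which is never executed. The total profit is
\begin{equation}\label{e:X}
X=X(Y):=\sum_{i=1}^N\bigl(\gamma Y_{2i}-\lambda Y_{2i-1}-\Psi\1_{\{Y_{2i-1}>0\}}\bigr).
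\end{equation}
We call a strategy \emph{gain-exit} if it never sells at a loss net of costs, that is, if almost surely
\begin{equation}\label{e:ge}
Y_{2i}=0\quad\text{or}\quad\gamma Y_{2i}\ge\lambda Y_{2i-1}+\Psi,\qquad i=1,\dots,N.
\end{equation}
Such a strategy can still lose money, since a position which is never sold becomes worthless.

We say that $X'$ \emph{dominates} $X$ if $\PP[X'\ge x]\ge\PP[X\ge x]$ for all $x$. For given $p$, $N$ and costs, gain-exit strategies are \emph{sufficient} if the profit of every $N$-strategy is dominated by that of a gain-exit $N$-strategy. In that case no agent whose preference respects dominance loses anything by restricting himself to them. The preference in \cite{TZ} is $\E[U(X-R)]$, with an aspiration level $R$ and
\begin{equation}\label{e:TK}
U(x)=(x^+)^\alpha-k(x^-)^\alpha,\qquad 0<\alpha<1<k.
\end{equation}

\section{The solution methods}\label{s:meth}

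\subsection{From stopping times to distributions}

The process $s(P)$ is a time-changed Brownian motion killed at zero, whose Green function is a multiple of $x\wedge y$. The embedding theorem of Rost~\cite{Ro} therefore reads as follows.

\begin{lemma}\label{l:rost}
Let $P_\tau$ have the sub-probability law $\eta$ on an event $A\in\mathcal F_\tau$. Let $\eta'$ be a measure on $[0,\infty)$ of the same mass with $\int(s\wedge K)\,d\eta'\le\int(s\wedge K)\,d\eta$ for all $K>0$. Then there is a randomized stopping time $\tau'\ge\tau$ such that $P_{\tau'}$ has the law $\eta'$ on $A$.
\end{lemma}

For $\eta=\delta_y$ the condition is $\int s\,d\eta'\le s(y)$. One may then randomize over exit times of intervals, as in Skorokhod's original construction, and this can be done measurably in $(y,\eta')$.

\begin{lemma}\label{l:compact}
A law on $[0,\infty)^{2N}$ is the law of the vector $Y$ of an $N$-strategy if and only if $s(p),s(Y_1),\dots,s(Y_{2N})$ is a supermartingale under it. These laws form a convex and weakly compact set, and so do those which satisfy \eqref{e:ge}.
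\end{lemma}

\begin{proof}
Necessity is optional sampling. For the converse, embed the conditional law of each coordinate given its predecessors. With $Y_0=p$, the supermartingale property is equivalent to
\begin{equation}\label{e:super}
\E\bigl[\bigl(s(Y_{i+1})\wedge K-s(Y_i)\wedge K\bigr)\phi(Y_0,\dots,Y_i)\bigr]\le0
\end{equation}
for all $i$, $K$ and bounded continuous $\phi\ge0$. These constraints are linear and weakly closed. Tightness follows from $\PP[Y_i\ge y]\le s(p)/s(y)$. Finally, \eqref{e:ge} defines a closed subset of $[0,\infty)^{2N}$.
\end{proof}

Sufficiency thus depends on the price model only through $s$, and we identify strategies with such laws. Note that $X(\cdot)$ is upper semicontinuous.

\begin{lemma}\label{l:suff}
Fix $p$ and $N$. Gain-exit strategies are sufficient in each of the following situations.
\begin{enumerate}
\item For every bounded, continuous and strictly increasing $U$, some gain-exit strategy maximizes $\E[U(X)]$ over all $N$-strategies.
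\item They are sufficient for each model in a sequence $(s^{1-\varepsilon_j},\lambda_j,\gamma,\Psi_j)$, where $\varepsilon_j$, $\lambda_j-\lambda$ and $\Psi_j-\Psi$ are nonnegative and tend to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a strategy $Y$.

(1) The quantity $\E[U(X(Y'))]-\E[U(X(Y))]$ is affine in $U$. It is affine and upper semicontinuous in the law of the gain-exit strategy $Y'$, which ranges over a compact convex set. By the minimax theorem of Fan~\cite{Fa}, $\max_{Y'}\inf_U=\inf_U\max_{Y'}\ge0$. A maximizer dominates $Y$.

(2) By Jensen's inequality, $Y$ is a strategy in the $j$th model. Let $X^j$ be the profit function of that model, and choose a gain-exit $Y^j$ such that $X^j(Y^j)$ dominates $X^j(Y)$. The laws of $Y^j$ are tight. A limit point $Y'$ satisfies \eqref{e:ge}, and it satisfies \eqref{e:super} because $s^{1-\varepsilon_j}\wedge K\to s\wedge K$ uniformly. Also $X^j\le X$ and $X^j\to X$ pointwise. Hence, along the subsequence and for bounded, continuous and nondecreasing $U$,
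\[
\E[U(X(Y'))]\ge\limsup_j\E[U(X(Y^j))]\ge\lim_j\E[U(X^j(Y))]=\E[U(X(Y))].\qedhere
\]
\end{proof}

\subsection{The exit and entry problems}

Call $f$ \emph{$s$-concave} (\emph{$s$-affine}) if $f\circ s^{-1}$ is concave (affine). For smooth $f$ this means $\D f\le0$ ($\D f=0$). For bounded continuous $g$ on $[0,\infty)$, let $\bar g$ be its smallest $s$-concave majorant. We use the following standard facts; see Dayanik and Karatzas~\cite{DK}.

The function $\bar g$ is continuous and nondecreasing, with $\bar g(0)=g(0)$. It is $s$-affine on each component of $\{\bar g>g\}$, and constant on an unbounded component. Moreover
\begin{equation}\label{e:env}
\bar g(y)=\max\{\E[g(Y)]:Y\ge0,\ \E[s(Y)]\le s(y)\}.
\end{equation}
The description of the components gives a \emph{comparison principle}: a nondecreasing $s$-affine function which lies above $g$ on $[y_0,\infty)$ and above $\bar g$ at $y_0$ lies above $\bar g$ on $[y_0,\infty)$.

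Let $U$ be bounded, continuous and strictly increasing. Put $V_0(w,y):=U(w)$. For $n\ge1$, define $H_n(c,\cdot)$ and $V_n(w,\cdot)$ as the smallest $s$-concave majorants of
\[
y\mapsto V_{n-1}(c+\gamma y,y)\qquad\text{and}\qquad y\mapsto\max\{U(w),H_n(w-\lambda y-\Psi,y)\}
\]
respectively. This is the recursion outlined in \cite[Section 6.3.1]{TZ}. Here $V_n$ is the value for an agent with wealth $w$ and $n$ round trips left, and $H_n$ is the value once the first of these has been opened, leaving the cash balance $c$.

\begin{lemma}\label{l:dp}
The functions $V_n$ and $H_n$ are bounded, continuous, nondecreasing in $n$, strictly increasing in their first argument, and equal to $U$ at price zero. The maximum of $\E[U(X)]$ over $N$-strategies is attained and equals $V_N(0,p)$. With $n$ round trips left, an optimal strategy almost surely buys only where $V_n(w,y)=H_n(w-\lambda y-\Psi,y)$ and sells only where $H_n(c,y)=V_{n-1}(c+\gamma y,y)$.
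\end{lemma}

\begin{proof}
The map $g\mapsto\bar g$ is monotone and does not increase uniform distances. By induction, $V_n$ and $H_n$ inherit the modulus of continuity of $U$ in their first argument, and so are jointly continuous. Monotonicity in $n$ and the values at zero also follow by induction.

Now apply \eqref{e:env} to the coordinates of $Y$ in turn. This shows that $V_n$ and $H_n$ bound the expected utility of every continuation, and that the bounds are attained. Attainment gives strict monotonicity in the first argument. An optimal strategy must turn each inequality in this argument into an equality, which is the last claim.
\end{proof}

\section{Main results}\label{s:main}

\subsection{The attainable profits in a fair market}

\begin{theorem}\label{t:law}
Let $P$ be a driftless geometric Brownian motion with $P_0=p$, and let $\lambda=\gamma=1$ and $\Psi=0$. For a probability measure $\rho$ on $\mathbb R$, the following are equivalent.
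\begin{enumerate}
\item On some filtered space carrying such a $P$, there is a predictable $\Delta$ with values in $[0,1]$ such that $W:=\int_0^\cdot\Delta\,dP$ has terminal law $\rho$.
\item For all $a,b>0$,
\begin{equation}\label{e:crit}
\int(x+a)^+(b-x)^+\rho(dx)\ge(a-p)b.
\end{equation}
\item $\rho$ is a weak limit of profit laws of gain-exit $N$-strategies, where $N$ may vary.
\item Statement (1) holds with $\Delta_t=\1\{W_t<\max_{u\le t}W_u\}$.
\end{enumerate}
\end{theorem}

No moment condition is imposed on $\rho$. The choice $a=b$ in \eqref{e:crit} gives
\begin{equation}\label{e:tail}
\E[X^2\wedge a^2]\le pa,\qquad\text{and hence}\qquad\PP[|X|\ge a]\le p/a.
\end{equation}
If $X\ge-p$, letting $a\to\infty$ and then $b\to\infty$ gives $\E[X]\le0$. This is the condition of \cite{XZ} for an immediate purchase followed by one sale. The remaining inequalities govern the laws under which the agent can lose more than the initial price.

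To prove the theorem, we raise the agent's wealth in small steps. Before each purchase he lets the price spread out as little as the target law permits. The next lemma identifies this least spread, and is a variant of \cite[Theorem 2]{BHN}. Write $C_\eta(u):=\int(c-u)^+\eta(dc)$.

\begin{lemma}\label{l:shadow}
Let $\eta$ be a finite measure and $\chi$ a locally finite measure on $(-\infty,x]$ with $C_\eta\le C_\chi$. There is a measure $\eta'\le\chi$, of the same mass as $\eta$ and with $C_\eta\le C_{\eta'}$, which has the following property. If $\psi\ge C_\eta$ and $C_\chi-\psi$ is convex on $(-\infty,x]$, then $C_{\eta'}\le\psi$ there.
\end{lemma}

\begin{proof}
On $(-\infty,x]$, let $f$ be the greatest convex minorant of $C_\chi-C_\eta$, and put $\phi:=C_\chi-f$. Then $f\ge0$, $\phi\ge C_\eta$ and $f(x)=\phi(x)=0$. Where $\phi>C_\eta$, the function $f$ is locally affine and so $\phi$ is locally convex. At every other point $\phi$ is touched from below by the convex function $C_\eta$. Thus the continuous function $\phi$ has a local supporting line at each interior point, and is convex.

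Extended by zero, $f$ and $\phi$ are convex on $\mathbb R$. Hence $\phi=C_{\eta'}$ with $0\le\eta'=\chi-f''\le\chi$. For $\psi$ as in the statement, $C_\chi-\psi$ is a convex minorant of $C_\chi-C_\eta$, so $\phi\le\psi$. In particular $C_\eta(u)\le\phi(u)\le\eta(\mathbb R)(x-u)$. Dividing by $-u$ and letting $u\to-\infty$ shows that the masses agree.
\end{proof}

\begin{lemma}\label{l:lattice}
In the setting of Theorem~\ref{t:law}, suppose that $\rho$ satisfies \eqref{e:crit} and that its restriction to $(0,\infty)$ is carried by $\{h,2h,\dots\}$. Then $\rho$ is the profit law of a strategy with almost surely finitely many round trips, each of which is closed when the price first exceeds the purchase price by $h$.
\end{lemma}

\begin{proof}
We construct the round trips successively. When $j$ of them have been completed, the agent has wealth $x:=jh$. Let $\eta_j$ be the sub-probability law of $x-P$ at that moment. Let $\rho_j$ be $\rho$ minus the law of $X$ on the event that fewer than $j$ round trips are ever completed. Thus $\eta_0=\delta_{-p}$ and $\rho_0=\rho$. We maintain $\rho_j\ge0$ and
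\begin{equation}\label{e:inv}
C_{\eta_j}\le C_{\chi_b}\quad\text{for all }b>x,\qquad\text{where }\chi_b(dc):=\frac{(b-c)^+}{b-x}\,\rho_j(dc).
\end{equation}
For $j=0$ this is \eqref{e:crit}.

Assume it holds for $j$. Since $\rho_j\le\rho$ has no mass in $(x,x+h)$, the measure $\chi:=\chi_{x+h}$ is carried by $(-\infty,x]$. On this half-line $\chi\ge\chi_b$ for $b\ge x+h$, because $(b-c)/(b-x)=1+(x-c)/(b-x)$. Apply Lemma~\ref{l:shadow} to $\eta_j$ and $\chi$, with $\psi=C_{\chi_b}$. The resulting measure $\eta'$ does not depend on $b$, and
\begin{equation}\label{e:all}
C_{\eta_j}\le C_{\eta'}\le C_{\chi_b}\qquad\text{for all }b\ge x+h.
\end{equation}

Under the map $c\mapsto x-c$, the first inequality is the hypothesis of Lemma~\ref{l:rost}. The agent therefore waits until $x-P$ has the law $\eta'$, and then buys. Given $x-P=c$, he reaches his target with probability $(x-c)/(x+h-c)$, and otherwise ends with $X=c$. This includes the case $c=x$, in which he never buys. Hence
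\[
\eta_{j+1}(dc)=\frac{x-c}{x+h-c}\,\eta'(dc),\qquad\rho_{j+1}(dc)=\rho_j(dc)-\frac{h}{x+h-c}\,\eta'(dc).
\]
We have $\rho_{j+1}\ge0$ because $\eta'\le\chi$. For $b>x+h$, the identity
\[
h(b-c)+(b-x-h)(x-c)=(b-x)(x+h-c)
\]
gives
\[
\int(c-u)^+(b-c)^+\rho_{j+1}(dc)-(b-x-h)\,C_{\eta_{j+1}}(u)=(b-x)\bigl(C_{\chi_b}(u)-C_{\eta'}(u)\bigr).
\]
This is nonnegative by \eqref{e:all}, which proves \eqref{e:inv} for $j+1$.

A continuous path which converges at infinity rises by $h$ on only finitely many disjoint intervals. So the number of round trips is almost surely finite. The law of $X$ is then a probability measure which is at most $\rho$, and it must equal $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}]
$(1)\Rightarrow(2)$. The limit $X=W_\infty$ exists because $\langle W\rangle_\infty\le\langle P\rangle_\infty<\infty$. The continuous martingales $Z:=a+W-P$ and $\tilde Z:=b-W$ satisfy
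\[
d\langle Z,\tilde Z\rangle=\Delta(1-\Delta)\,d\langle P\rangle\ge0.
\]
By Tanaka's formula and integration by parts, $Z^+\tilde Z^+$ is a local submartingale. It is bounded, since $Z+\tilde Z\le a+b$. Comparing its expectations at $0$ and $\infty$ gives \eqref{e:crit}.

$(3)\Rightarrow(2)$. Every $N$-strategy is of the form (1), and \eqref{e:crit} is preserved by weak limits.

$(2)\Rightarrow(3)$. Let $X$ have the law $\rho$. Put $X_h:=X$ if $X\le0$ and $X_h:=h\lfloor X/h\rfloor$ otherwise. For $a>h$,
\[
(X_h+a)^+(b-X_h)^+\ge(1-h/a)(X+a)^+(b-X)^+.
\]
The expectation of the right side is at least $(a-p-h)b$. So $X_h$ satisfies \eqref{e:crit} with $p+h$ in place of $p$, the case $a\le h$ being trivial. By scaling, Lemma~\ref{l:lattice} applies to the law of $pX_h/(p+h)$. Stop the resulting strategy after $N$ round trips, and let $N\to\infty$ and then $h\to0$.

The implication $(4)\Rightarrow(1)$ is trivial, and $(2)\Rightarrow(4)$ is proved in Appendix~\ref{a:limit}.
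\end{proof}

The utility \eqref{e:TK} turns out to be a superposition of the test functions in \eqref{e:crit} along a ray. This yields the value of unlimited trading for the agent of \cite{TZ}.

\begin{corollary}\label{c:TK}
In the setting of Theorem~\ref{t:law}, let $U$ be given by \eqref{e:TK} and let $R\ge0$. Let $\kappa$ be the unique root in $(0,\alpha/(2-\alpha))$ of
\[
k\kappa^{1-\alpha}(2-\alpha-\alpha\kappa)=\alpha-(2-\alpha)\kappa.
\]
Then the supremum of $\E[U(X-R)]$ over all $N$ and all $N$-strategies is
\[
k(R+p)^{\alpha-1}\Bigl(\frac{\alpha p}{\alpha-(2-\alpha)\kappa}-R-p\Bigr).
\]
\end{corollary}

\begin{proof}
The root exists and is unique because $k\kappa^{1-\alpha}$ increases from zero, while $(\alpha-(2-\alpha)\kappa)/(2-\alpha-\alpha\kappa)$ decreases to zero. Direct integration for $x=\pm1$ and scaling give
\[
U(x)=A\int_0^\infty\bigl[\kappa z^2-(x+z)^+(\kappa z-x)^+\bigr]z^{\alpha-3}\,dz,\qquad A:=\frac{k\alpha(1-\alpha)(2-\alpha)}{\alpha-(2-\alpha)\kappa}.
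\]
The integral of the absolute value of the integrand is $O(|x|^\alpha)$, so Fubini's theorem applies by \eqref{e:tail}. Put $z_0:=R+p$. Then \eqref{e:crit} with $a=z-R$ and $b=\kappa z+R$ gives
\[
\E[U(X-R)]\le A\int_0^\infty\bigl[\kappa z^2-(z-z_0)^+(\kappa z+R)\bigr]z^{\alpha-3}\,dz,
\]
and the right side evaluates to the stated expression.

For the converse, let $z_j:=(1+h)^jz_0$. The agent buys at once and sells at $(1+\kappa)z_0$. For $j\ge1$ he buys at $z_j+\kappa z_{j-1}$ and sells at $(1+\kappa)z_j$. These levels increase, and a level $y\ge p$ is reached with probability $p/y$. The value of $X-R$ is $-z_j$ if his last executed order is the purchase with index $j$, and $\kappa z_j$ if it is the sale.

As $h\to0$, the law of $X-R$ therefore converges to the law $\rho^*$ with an atom $1-p/((1+\kappa)z_0)$ at $-z_0$ and density $p\kappa(1+\kappa)^{-2}x^{-2}$ outside $[-z_0,\kappa z_0]$. Integration shows that
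\[
\int(x+z)^+(\kappa z-x)^+\rho^*(dx)=(z-z_0)^+(\kappa z+R)\qquad\text{for all }z>0,
\]
so $\rho^*$ attains the upper bound. By \eqref{e:tail} the utilities are uniformly integrable. Hence these strategies, stopped after many round trips, approach the bound.
\end{proof}

These strategies repeat the ``buy high sell higher'' pattern of \cite{TZ} indefinitely. After each gain the agent returns to the market if the price rises a little further.

\subsection{Sufficiency of gain-exit strategies}

We now allow drift and transaction costs. The Schwarzian derivative of $s$ is
\[
\mathcal Ss:=\frac{s'''}{s'}-\frac32\Bigl(\frac{s''}{s'}\Bigr)^2=-r'-\frac{r^2}{2},\qquad\text{so that}\qquad(\mathcal Ss)'=-\D r.
\]

\begin{theorem}\label{t:fixed}
Assume \eqref{e:stand} and let $\lambda=\gamma=1$. Gain-exit strategies are sufficient for all $N\ge1$, $\Psi\ge0$ and $p>0$ if and only if $\mathcal Ss$ is nonincreasing.
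\end{theorem}

The condition says that $\mu(P)/\sigma^2(P)$, the expected gain per unit of variance, is a local submartingale. For a geometric Brownian motion with $\beta>0$ we have $\mathcal Ss(y)=(1-\beta^2)/(2y^2)$, so it holds exactly when the drift is nonnegative.

\begin{theorem}\label{t:prop}
Assume \eqref{e:stand}.
\begin{enumerate}
\item If $N=1$ and $r$ is nonincreasing, gain-exit strategies are sufficient for all costs and all $p$.
\item If $\mu\equiv0$, they are sufficient for all costs, all $N$ and all $p$.
\item For a geometric Brownian motion with $0<\beta<1$, there are an initial price and arbitrarily small costs, with $\lambda>1=\gamma$ and $\Psi>0$, for which they are not sufficient for any $N\ge2$.
\end{enumerate}
\end{theorem}

The negative statements are proved in Section~\ref{s:stop}. The positive ones rest on the next proposition. Its proof moves a trade with a stop-loss order along the price axis while keeping its two possible profits fixed.

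\begin{proposition}\label{p:key}
Let $\Psi>0$ and assume one of the following:
\[
\text{\rm(i) }\lambda=\gamma=1\text{ and }\D r>0;\qquad\text{\rm(ii) }N=1\text{ and }r'<0;\qquad\text{\rm(iii) }s(y)=y\text{ and }\lambda>\gamma.
\]
If $U$ is bounded, continuous and strictly increasing, every $N$-strategy which maximizes $\E[U(X)]$ is gain-exit.
\end{proposition}

\begin{proof}
Let $1\le n\le N$, $y>0$ and $c=w-\lambda y-\Psi$, and suppose $V_n(w,y)=H_n(c,y)$. Call $z$ a \emph{sale point} if $H_n(c,z)=V_{n-1}(c+\gamma z,z)$. Sale points form a closed set containing zero. By Lemma~\ref{l:dp}, it suffices to show that $c+\gamma z\ge w$ at every sale point $z>0$.

\emph{Step 1: the two exits.} Let $y_1$ be the largest sale point in $[0,y]$, and put $w_1:=c+\gamma y_1<w$. If $y_1=y$, or if there is no sale point above $y$, then
\[
H_n(c,y)=V_{n-1}(w_1,y_1)<V_n(w,y),
\]
which is false. So $y_1<y<y_2$, where $y_2$ is the next sale point. Put $w_2:=c+\gamma y_2$ and $\xi:=\lambda/\gamma$. Define $\theta_1(\delta)$ and $\theta_2(\delta)=1-\theta_1(\delta)$ by
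\begin{equation}\label{e:theta}
\theta_1(\delta)\,s(y_1+\xi\delta)+\theta_2(\delta)\,s(y_2+\xi\delta)=s(y+\delta).
\end{equation}
We omit the argument when $\delta=0$. Then $H_n(c,y)=\sum_i\theta_iV_{n-1}(w_i,y_i)$. If $w_2\le w$, this would be strictly less than $\sum_i\theta_iV_n(w,y_i)\le V_n(w,y)$. Hence $w_2>w$, and it remains to prove $y_1=0$. Suppose that $y_1>0$.

\emph{Step 2: the values after a sale.} We claim that $V_{n-1}(w_i,\cdot)$ is $s$-affine near $y_i$. If $V_{n-1}(w_i,y_i)=U(w_i)$, which includes the case $n=1$, this function takes the same value at $0$ and $y_i$. Being $s$-concave and nondecreasing, it is then constant. Otherwise it lies strictly above its obstacle at $y_i$, because
\[
H_{n-1}(w_i-\lambda y_i-\Psi,y_i)<H_n(c,y_i)=V_{n-1}(w_i,y_i).
\]
This proves the claim.

Let $\ell$ be the $s$-affine function which equals $H_n(c,\cdot)$ on $[y_1,y_2]$. It majorizes $H_n(c,\cdot)$ everywhere. Near $y_i$ we can write
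\begin{equation}\label{e:local}
V_{n-1}(w_i,z)=\ell(z)-d_i\bigl(s(z)-s(y_i)\bigr).
\end{equation}
Here $d_i>0$, since $V_{n-1}(w_i,z)<V_{n-1}(c+\gamma z,z)\le\ell(z)$ for $z>y_i$.

\emph{Step 3: moving the trade.} Buying at $y+\delta$ and selling at $y_i+\xi\delta$ again leaves the wealth $w_i$. For small $|\delta|$, the value of this trade is
\[
F(\delta):=\sum_i\theta_i(\delta)V_{n-1}(w_i,y_i+\xi\delta)=\ell(y+\delta)-\sum_id_i\,\theta_i(\delta)\bigl(s(y_i+\xi\delta)-s(y_i)\bigr).
\]
Let $L$ be an $s$-affine majorant of $V_n(w,\cdot)$ which touches it at $y$. It is nondecreasing. We have
\[
F(\delta)\le H_n(c-\lambda\delta,y+\delta)\le V_n(w,y+\delta)\le L(y+\delta),
\]
with equality at $\delta=0$. Therefore
\begin{equation}\label{e:foc}
F'(0)=L'(y)\ge0,\qquad F''(0)+r(y)F'(0)\le0.
\end{equation}
Differentiating \eqref{e:theta} also gives
\begin{equation}\label{e:dtheta}
\theta_1'=\frac{\xi\bigl(\theta_1s'(y_1)+\theta_2s'(y_2)\bigr)-s'(y)}{s(y_2)-s(y_1)}.
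\end{equation}

\emph{Step 4: the contradiction.} In case (i) we have $\xi=1$ and
\[
F''(0)+r(y)F'(0)=-\sum_id_i\,s'(y_i)\bigl[2\theta_i'+\theta_i\bigl(r(y)-r(y_i)\bigr)\bigr].
\]
Both brackets are negative by Lemma~\ref{l:sturm}, which contradicts \eqref{e:foc}.

In case (ii), $s'$ is a strictly convex function of $s$, because $ds'/ds=-r$. So $\theta_1'>0$ by \eqref{e:dtheta}. Since $n=1$, we get $F'(0)=\theta_1'(U(w_1)-U(w_2))<0$, which contradicts \eqref{e:foc}.

In case (iii), $\theta_1'=(\xi-1)/(y_2-y_1)>0$ and $F''(0)=-2\xi\theta_1'(d_1-d_2)$. Thus \eqref{e:foc} gives $d_1\ge d_2$, and the slopes of $\ell$ and $L$ satisfy
\[
\ell'-L'=\xi(\theta_1d_1+\theta_2d_2)>d_2.
\]
Lemma~\ref{l:quad} with $x=w_2$ shows that $V_{n-1}(w_2,z)\le\ell(y_2)+L'\,(z-y_2)$ for $z\ge y_2$. By \eqref{e:local} this means $\ell'-d_2\le L'$, again a contradiction.
\end{proof}

\begin{proof}[Proof of the positive statements in Theorems~\ref{t:fixed} and~\ref{t:prop}]
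By Lemma~\ref{l:suff}(1), gain-exit strategies are sufficient in the three cases of Proposition~\ref{p:key}. We pass to the limit by Lemma~\ref{l:suff}(2), always replacing $\Psi$ by $\Psi+\varepsilon$.

For Theorem~\ref{t:prop}(2), we also replace $\lambda$ by $\lambda+\varepsilon$. For the other two statements, we replace $s$ by $s^{1-\varepsilon}$. This changes $r$ to $r+\varepsilon s'/s$, and $\mathcal Ss$ to
\[
\mathcal Ss+\frac{1-(1-\varepsilon)^2}{2}\Bigl(\frac{s'}{s}\Bigr)^2.
\]
Since $(s'/s)'<0$, the required inequalities become strict.
\end{proof}

\section{When a stop-loss order is valuable}\label{s:stop}

One construction proves both negative statements.

\begin{proposition}\label{p:fail}
Assume \eqref{e:stand}. Let $\zeta\ge0$ be such that $m(x):=(1+\zeta x)s'(x)/s(x)$ is decreasing. Suppose that for some $a>0$ the function
\[
\Gamma(y):=\frac{s(y+a)-s(y)}{(1+\zeta(y+a))\,s'(y+a)}
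\]
is strictly $s$-concave on an interval $[y_0,y_1]\subset(0,\infty)$. Take $p\in(y_0+a,y_1+a)$, $\gamma=1$, $\lambda=1+\zeta\varepsilon$ and $\Psi=\varepsilon$. For all small $\varepsilon>0$, there is a $2$-strategy which is not dominated by a gain-exit $N$-strategy for any $N$.
\end{proposition}

\begin{proof}
Put $x_i:=y_i+a$ and $D_i:=1/m(x_i)$, so that $D_0\le D_1$. Define a nonincreasing penalty $\Lambda$ which equals $0$ on $(0,\infty)$, $D_0$ on $[-x_0,0]$, $D_1$ on $[-x_1,-x_0)$ and $+\infty$ below $-x_1$.

Consider a gain-exit strategy, and condition on its first purchase price $y$. If $y=0$, the penalty is $D_0$. Otherwise the outlay $x:=\lambda y+\Psi$ satisfies $x-y=\varepsilon(1+\zeta x)/\lambda$. The position is never sold, and $X=-x$, with probability at least
\[
1-s(y)/s(x)\ge1-e^{-\varepsilon m(x)/\lambda},
\]
by the log-concavity of $s$. If $x>x_1$, the expected penalty is infinite. If not, $D:=\Lambda(-x)\in\{D_0,D_1\}$ satisfies $Dm(x)\ge1$, and the expected penalty is at least $D(1-e^{-\varepsilon/(\lambda D)})$. Hence
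\[
\E[\Lambda(X)]\ge\varepsilon(1-o(1))
\]
as $\varepsilon\to0$, uniformly over all gain-exit strategies.

Now let the agent buy at once, and sell when his profit first reaches $\varepsilon^2$ or $-a$. The second outcome has probability $\varepsilon(1+o(1))/\Gamma(p-a)$. After this loss, he buys again when the price first hits one of the two levels $(y_i-\Psi)/\lambda$, which leaves the cash balance $-x_i$. He then sells only at $x_i+\varepsilon^2$. Given the level $i$, his expected penalty tends to $D_i(1-s(y_i)/s(x_i))=\Gamma(y_i)$.

Let $\hat\Gamma$ be the $s$-affine function which agrees with $\Gamma$ at $y_0$ and $y_1$. Averaging over the two levels shows that $\E[\Lambda(X)]/\varepsilon\to\hat\Gamma(p-a)/\Gamma(p-a)<1$ for this strategy. A dominating strategy could not have a larger expected penalty.
\end{proof}

\begin{proof}[Proof of the negative statements in Theorems~\ref{t:fixed} and~\ref{t:prop}]
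Suppose $\mathcal Ss$ is not nonincreasing, so that $\D r<0$ somewhere. Take $\zeta=0$. Then $m$ is decreasing by \eqref{e:stand}, and as $a\to0$,
\[
\frac{\Gamma(y)-a}{a^2}=-\frac1{s'(y+a)}\int_0^1t\,s''(y+ta)\,dt\longrightarrow\frac{r(y)}2
\]
locally in $C^2$. For small $a$ we thus have $\D\Gamma<0$ on an interval, and Proposition~\ref{p:fail} applies.

For a geometric Brownian motion with $0<\beta<1$, take $\zeta=1$. Then $m(x)=\beta(1+1/x)$ is decreasing, and $\Gamma(y)/a\to1/(1+y)$ locally in $C^2$. Finally,
\[
\D\frac1{1+y}=\frac{(1+\beta)y-(1-\beta)}{y(1+y)^3}
\]
is negative for $y<(1-\beta)/(1+\beta)$, so the proposition applies again.
\end{proof}

The last example has a simple interpretation. A gain-exit agent can select the size of his possible loss only through his purchase price, so he has to wait for a suitable price. Under a positive drift, waiting for one of two such prices raises the expected proportional commission. A stop-loss order lets him trade now and postpone the wait to the unlikely event that his first attempt fails.

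\section{Extensions}\label{s:ext}

\subsection{Probability weighting}

Let $U$ be given by \eqref{e:TK}, and let $T_\pm$ be continuous nondecreasing maps of $[0,1]$ onto itself. The Cumulative Prospect Theory value of a profit is
\[
J(X):=\int_0^\infty T_+\bigl(\PP[U(X-R)\ge t]\bigr)\,dt-\int_0^\infty T_-\bigl(\PP[U(X-R)<-t]\bigr)\,dt.
\]
We consider an agent who commits to his strategy at time zero.

\begin{corollary}\label{c:cpt}
Let $P$ be a geometric Brownian motion with $0<\beta\le1$. Suppose that $T_+(u)\le Cu^{\delta_+}$ for constants $C$ and $\delta_+$ with $\alpha<\beta\delta_+$.
\begin{enumerate}
\item If $N=1$, or $\beta=1$, or $\lambda=\gamma=1$, then $J$ has a finite maximum over $N$-strategies, and a gain-exit strategy attains it.
\item If $\beta=1$ and there are no costs, the maximum of $J$ over the positions in Theorem~\ref{t:law}(1) exists and equals its maximum over the laws satisfying \eqref{e:crit}. It is attained by a position of the form in Theorem~\ref{t:law}(4).
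\end{enumerate}
\end{corollary}

\begin{proof}
(1) Since $X\le N\sup_tP_t$, we have $\PP[X\ge x]\le(Np/x)^\beta$ for $x>0$. The first integrand in $J$ is therefore $O(t^{-\beta\delta_+/\alpha})$, uniformly over strategies. The set $\{X(\cdot)\ge x\}$ is closed and its complement is open. By the portmanteau theorem and Fatou's lemma, $J$ is upper semicontinuous on the compact set of Lemma~\ref{l:compact}, so it has a maximum. As $J$ respects dominance, Theorems~\ref{t:fixed} and~\ref{t:prop} provide a gain-exit maximizer.

(2) The laws satisfying \eqref{e:crit} form a weakly closed set. By \eqref{e:tail} it is tight and has the same kind of tail bound. The argument above gives a maximizer, and Theorem~\ref{t:law} attains it.
\end{proof}

\begin{remark}
For $N=1$, which is the model of \cite{TZ}, the problem becomes the choice of a law for a purchase price $y$ and a limit price $z$. The constraints are $\E[y^\beta]\le p^\beta$ and $(\lambda y+\Psi)/\gamma\le z\le\infty$, and the limit order is filled with probability $(y/z)^\beta$. Indeed, a conditional sub-probability law $\pi$ of positive sale prices is obtained by drawing $z$ from $(z/y)^\beta\pi(dz)$ and taking $z=\infty$ with the remaining probability.
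\end{remark}

\subsection{General nonnegative martingales}

Theorem~\ref{t:law} also describes what is possible when the fair price process itself is arbitrary.

\begin{corollary}
Consider the laws of $g_n=\sum_{j=1}^nv_j(f_j-f_{j-1})$, where $n$ is arbitrary, $f$ is any nonnegative martingale with $f_0=p$, and $v$ is predictable with values in $[0,1]$. Their weak closure is the set of laws satisfying \eqref{e:crit}. The closure is the same if $v$ is the sequence $0,1,0,1,\dots$
\end{corollary}

\begin{proof}
For $v\in[0,1]$, the function $t\mapsto(z-(1-v)t)^+(\tilde z-vt)^+$ is convex, being a product of nonnegative, nonincreasing convex functions. Hence $(a+g_j-f_j)^+(b-g_j)^+$ is a bounded submartingale. Since $f_n\ge0$, the inequality \eqref{e:crit} follows. Conversely, take a strategy from Theorem~\ref{t:law}(3), sample $P$ at the times $\tau_i\wedge t$ and $\nu_i\wedge t$, and let $t\to\infty$.
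\end{proof}

For every bounded continuous $\phi$, the best constant in an inequality $\E[\phi(g_n)]\le C$ is therefore the value of a linear program with the constraints \eqref{e:crit}.

\section{Concluding remarks}\label{s:conc}

We have described the profit laws of repeated speculation in a fair and frictionless market. Under \eqref{e:stand} and a fixed fee, we have identified the price models in which selling at a loss is redundant for every agent who respects stochastic dominance. With proportional costs we have proved redundancy in two cases, and shown that a positive drift and a second trade can overturn it.

Several questions remain open. We have no counterpart of \eqref{e:crit} with drift or costs. The example behind Theorem~\ref{t:prop}(3) uses a step utility, and we do not know whether the utility \eqref{e:TK} ever calls for a stop-loss order in that regime. Our treatment of probability weighting assumes commitment, and says nothing about naive or sophisticated agents. Finally, the proofs use the freedom to wait indefinitely at no cost, so discounting or a finite horizon may give stop-loss orders a further role.

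\appendix
\section{Appendix}

\subsection{Two lemmas for Proposition~\ref{p:key}}

The first lemma is a Sturm comparison argument.

\begin{lemma}\label{l:sturm}
Let $0<y_1<y<y_2$, and let $\theta_i$ be defined by \eqref{e:theta} with $\xi=1$. If $\D r>0$, then $2\theta_i'+\theta_i(r(y)-r(y_i))<0$ for $i=1,2$.
\end{lemma}

\begin{proof}
Put $\omega:=(s')^{-1/2}$ and $q:=\mathcal Ss/2$, so that $q'<0$. From $\omega'=r\omega/2$ we obtain
\begin{equation}\label{e:liou}
(\omega f)''+q\,\omega f=\omega\,\D f\qquad\text{for }f\in C^2.
\end{equation}
Fix $y_1$ and $y_2$, regard $y\in[y_1,y_2]$ as a variable, and set
\[
u(y,\delta):=\theta_i(y,\delta)\,\frac{\omega(y+\delta)}{\omega(y_i+\delta)}.
\]
Since $\theta_i$ is affine in $s(y+\delta)$, \eqref{e:liou} gives $u_{yy}+q(y+\delta)u=0$. The function $u$ is positive in the interior, and its two boundary values are $0$ and $1$ for every $\delta$.

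Hence $v:=u_\delta(\cdot,0)$ vanishes at both ends, and $v''+qv=-q'u>0$ in the interior. By \eqref{e:liou}, $v/\omega$ is strictly $s$-convex, so $v<0$ on $(y_1,y_2)$. Finally, $2v/u=2\theta_i'/\theta_i+r(y)-r(y_i)$.
\end{proof}

\begin{lemma}\label{l:quad}
Let $s(y)=y$, and let $c=w-\lambda y-\Psi$ with $y>0$. Let $L$ and $\ell$ be affine majorants of $V_n(w,\cdot)$ and $H_n(c,\cdot)$, with $L(y)=\ell(y)$ and slopes $0\le L'\le\ell'$. Put
\[
\pi(x):=\frac{x\vee w-c}{\gamma},\qquad\Phi(x,z):=\ell(\pi(x))+L'\,(z-\pi(x)).
\]
Then $V_j(x,z)\le\Phi(x,z)$ whenever $j\le n-1$ and $x-\gamma z\le c$.
\end{lemma}

\begin{proof}
The function $\Phi$ is nondecreasing in both variables. Since $\pi(w)\ge y$, we have $\ell(\pi(w))\ge L(\pi(w))$. So for $x\le w$ and all $z\ge0$,
\begin{equation}\label{e:b1}
V_j(x,z)\le V_n(w,z)\le L(z)\le\Phi(x,z).
\end{equation}
For $x>w$, the condition $x-\gamma z\le c$ means $z\ge\pi(x)$, and
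\begin{equation}\label{e:b2}
U(x)\le V_j(x,\pi(x))\le H_n(c,\pi(x))\le\ell(\pi(x))=\Phi(x,\pi(x)).
\end{equation}
This proves the claim for $j=0$. Assume it for $j-1$.

We first show that
\begin{equation}\label{e:b3}
H_j(\tilde c,z)\le\Phi(\tilde c+\lambda z+\Psi,z)\qquad\text{for all }\tilde c\le c\text{ and }z\ge0.
\end{equation}
Let $z_0:=(w-\tilde c-\Psi)/\lambda\ge y$. For $z\le z_0$, use $H_j(\tilde c,z)\le V_j(\tilde c+\lambda z+\Psi,z)$ and \eqref{e:b1}. On $[z_0,\infty)$ the right side of \eqref{e:b3} is affine and nondecreasing in $z$. It lies above the obstacle $V_{j-1}(\tilde c+\gamma z,z)$, by the induction hypothesis and the monotonicity of $\Phi$. The comparison principle gives \eqref{e:b3}.

Now let $x>w$ and $z\ge\pi(x)$. Then $x-\lambda z-\Psi\le c$. By \eqref{e:b2} and \eqref{e:b3}, the affine function $\Phi(x,\cdot)$ lies above the obstacle of $V_j(x,\cdot)$ on $[\pi(x),\infty)$, and above $V_j(x,\cdot)$ at $\pi(x)$. The comparison principle completes the induction.
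\end{proof}

\subsection{Proof that (2) implies (4) in Theorem~\ref{t:law}}\label{a:limit}

Let $W^h$ be the gains process of the strategy which Lemma~\ref{l:lattice} provides for $pX_h/(p+h)$. Whenever this strategy is out of the market, $W^h$ equals its running maximum. Thus $W^h-P$ is constant on each interval on which $W^h$ is strictly below its running maximum.

We have $d\langle W^h\rangle\le d\langle P\rangle$. By the Burkholder--Davis--Gundy inequality, $\E|W^h_t-W^h_u|^4\le C_T|t-u|^2$ on each $[0,T]$. Since $\langle P\rangle_\infty<\infty$, Lenglart's inequality shows that $\sup_{t\ge T}|W^h_t-W^h_T|\to0$ in probability as $T\to\infty$, uniformly in $h$. So the pairs $(P,W^h)$ are tight in $C([0,\infty];\mathbb R^2)$.

Let $(P,W)$ be a limit point as $h\to0$. Then $W_\infty$ has the law $\rho$. By the moment bounds, $P$ and $W$ are continuous martingales in their joint filtration. L\'evy's theorem applied to $\int dP/(\sigma P)$ shows that $P$ is a geometric Brownian motion in this filtration.

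Let $M$ be the running maximum of $W$. By the Skorokhod representation we may assume that the convergence is almost sure and uniform. Then $W-P$ is constant on each compact interval on which $W<M$, so $\int\1_{\{W<M\}}\,d\langle W-P\rangle=0$. The occupation times formula for $M-W$ gives $\int\1_{\{W=M\}}\,d\langle W\rangle=0$. Therefore
\[
W=\int_0^\cdot\1_{\{W<M\}}\,dW=\int_0^\cdot\1_{\{W<M\}}\,dP,
\]
which is statement (4).\qed

\end{document}
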